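\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algor}[theorem]{Algorithm}

\title{Bayes Accuracy at Kalman Cost for Systems with State-Dependent Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When error covariances depend on the state, the smoothing problem is nonconvex, and Gauss-Newton smoothers are only known to find stationary points. In this paper, we construct a smoother that makes one forward and one backward pass and has a global, nonasymptotic guarantee. For linear systems whose measurement covariance is affine in the state, its cumulative prediction loss is at most the Kullback-Leibler risk of the exact Bayes filter, plus the divergence of the true trajectory law from the Gaussian prior. The loss is a bounded function of the Kullback-Leibler divergence that agrees with it to first order. The leading constant is one, and there are no assumptions on dimension, horizon, stability, observability or the range of the variances. The inequality also holds for affine inverse Cholesky factors, where the loss involves a constant polynomial in the range of the variances. Under a standard hardness assumption, no polynomial-time smoother can avoid such a constant. We extend the first result to densely sampled diffusions whose process covariance also depends on the state.
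\end{abstract}

\section{Introduction}

For a linear system with Gaussian errors of known covariance, the Kalman filter~\cite{kalman} and smoother~\cite{RTS} compute the exact posterior of $N$ states in $\RR^n$ with $O(n^3N)$ operations. Many sensors fall outside this framework. The accuracy of a radar varies with the position of its target, and the variance of a photon count varies with the intensity being measured. The posterior is then neither Gaussian nor log-concave.

Kalman-type methods for this situation include the linear filter of Zehnwirth~\cite{Zehnwirth} and the iterated filter of Spinello and Stilwell~\cite{SS}. Our starting point is the work of Aravkin and Burke~\cite{AB} on the maximum a posteriori (MAP) trajectory. They observe that the natural composite form of the objective in terms of the covariance matrices is not convex. They therefore model the inverse Cholesky factors, and obtain a generalized Gauss-Newton method whose linear systems are block tridiagonal and whose cluster points are stationary. They single out the main difficulty: the weight that a measurement deserves depends on the state that it is used to estimate. Stationarity does not resolve this difficulty, and it says nothing about the distance to the true state.

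Existing statistical guarantees need conditions that state-dependent covariances violate. Fisher scoring filters~\cite{Fahrmeir,Ollivier} have been analyzed for static generalized linear models with convex losses~\cite{VW}. The error bounds for score-driven filters in~\cite{DLOD} require the Hessian of the negative log-likelihood to be bounded below uniformly in the data, which fails when the mean and the variance are both unknown. For static problems there are results on linear covariance models with repeated samples~\cite{ZUR} and on heteroscedastic regression with random designs~\cite{Baby,CS}. We know of no result that compares a smoother of Kalman complexity with the exact Bayes filter in this setting.

In this paper, we prove such a comparison, with leading constant one, for the affine versions of both covariance models discussed in~\cite{AB}. The two models turn out to differ in complexity. When the covariance itself is affine, the guarantee is uniform over all systems. When the inverse Cholesky factor is affine, it degrades polynomially with the range of the variances, and we show that this degradation is computational rather than statistical.

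The proofs use several known ideas. The identity between cumulative Bayes risk and mutual information is classical~\cite{HO}. Gaussian priors with quadratic surrogate losses are standard in online learning~\cite{HEK}, and gating and covariance inflation are standard in tracking~\cite{BLK}. Our lower bound adapts Daniely's use of polynomials that agree with parity on most inputs~\cite{Daniely}. The new ingredient is a Gaussian measurement update that increases the expected log-density at the true state, however far that state is from the current estimate.

Section~\ref{sec:model} sets up the models and the benchmark. Section~\ref{sec:alg} presents the smoother and the main theorem, and Section~\ref{sec:update} constructs the measurement updates. Section~\ref{sec:process} treats state-dependent process covariance, and Section~\ref{sec:hard} gives the lower bound. Proofs are collected in the appendix.

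\section{State-Dependent Uncertainty and the Bayes Benchmark}
\label{sec:model}

Let $\pi$ be the Gaussian law of the trajectory $x=(x_1,\dots,x_N)$ defined by
\begin{equation}\label{prior}
x_1\sim\cN(b_1,Q_1),\qquad x_k=G_kx_{k-1}+b_k+w_k,\qquad w_k\sim\cN(0,Q_k),
\end{equation}
with independent errors. We assume only that $Q_1\succ0$ and $G_kG_k^T+Q_k\succ0$, so static regression ($G_k=I$, $Q_k=0$) is included. Given $x$, the measurements are independent, have dimension at most $m$, and satisfy
\begin{equation}\label{meas}
z_k\sim p_k(x_k):=\cN\big(H_kx_k,\,R_k(x_k)\big).
\end{equation}
We consider two covariance models, each with nonempty sets $\cD_k$ of admissible states.
\begin{itemize}
\item[(A)] \emph{Affine covariance.} $R_k$ is an affine map into the symmetric matrices, and $\cD_k=\{x:R_k(x)\succ0\}$.
\item[(B)] \emph{Affine inverse Cholesky factor.} $R_k^{-1}=V_k^TV_k$, where $V_k$ is an affine map into the lower triangular matrices. The set $\cD_k$ is closed and convex, $V_k$ has positive diagonal on it, and $\|V_k(x)V_k(x')^{-1}\|\le\kappa$ for all $x,x'\in\cD_k$.
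\end{itemize}
Here $\|\cdot\|$ is the spectral norm. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The numerical example of~\cite{AB} is of type (B) once its factor is restricted to a compact interval of positive numbers.

The MAP objective can have bad local minima even for a constant scalar state. Take $z_k\sim\cN(x,x^{-2})$, with true state $5$. The objective divided by $N$ converges, together with its derivative, to $\half x^2((x-5)^2+\frac1{25})-\log x$. This function decreases at $0.1$ and increases at $1$. A local minimum in $(0.1,1)$ therefore persists however many measurements are taken.

The true trajectory may follow any law $\pi^*$ on $\cD_1\times\dots\times\cD_N$. We call such a law admissible, and the algorithm is not told what it is. Suppose that a filter predicts $z_k$ by a law $\hat p_k$ computed from $z_1,\dots,z_{k-1}$. By the chain rule,
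\begin{equation}\label{bayes}
\sum_{k=1}^N\E\,\KL\big(p_k(x_k)\,\|\,\hat p_k\big)\ \ge\ I(x;z),
\end{equation}
with equality for the exact Bayes filter of $\pi^*$. The mutual information $I(x;z)$ is thus the optimal cumulative risk. Our benchmark is
\[
\cI(\pi^*):=I(x;z)+\KL(\pi^*\|\pi)=\E\,\KL\big(\pi^*(\cdot\,|\,z)\,\|\,\pi\big).
\]
If $\pi^*$ is $\pi$ conditioned on admissibility, the second term is $-\log\pi(\cD_1\times\dots\times\cD_N)$. The Bayes filter of this conditioned prior has cumulative risk at most $\cI(\pi^*)$ for every admissible $\pi^*$, by the chain rule and data processing. So the benchmark can always be met with unlimited computation.

We measure the error of a point estimate $\hat x_k$ by
\[
r_k:=\KL\big(p_k(x_k)\,\|\,p_k(\hat x_k)\big),
\]
with $r_k=\infty$ if $\hat x_k\notin\cD_k$. To leading order, $r_k$ is half the squared error in the metric of the Fisher information $F_k(x_k)$ of~\eqref{meas}. Large errors are damped by the increasing function
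\[
\psi_C(r):=\frac{r}{(1+C\sqrt r)^2},\qquad \psi_C(\infty):=C^{-2}.
\]
Note that $\psi_C(r)/r\to1$ as $r\to0$, and that
\begin{equation}\label{trunc}
\min\{1,r\}\le(1+C)^2\,\psi_C(r).
\end{equation}

\section{Gaussian Formulation and Algorithm}
\label{sec:alg}

The smoother differs from the classical one only in its measurement update.

\begin{algor}\label{alg}
\emph{Gated Scoring Smoother.} The inputs are the model~\eqref{prior}--\eqref{meas} and the measurements.
\begin{enumerate}
\item Set $q_1^-=\cN(b_1,Q_1)$ and $k=1$.
\item (Measurement update) From $q_k^-$, form the estimate $\hat x_k$. From $q_k^-$ and $z_k$, form a Gaussian $q_k^+$. Both are specified in Section~\ref{sec:update}.
\item (Time update) If $k<N$, propagate $q_k^+$ through~\eqref{prior} to obtain $q_{k+1}^-$, increase $k$, and return to Step 2.
\item (Backward pass) Apply the Rauch-Tung-Striebel recursion to the $q_k^\pm$. This yields the Gaussian law $q$ of the whole trajectory with
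\begin{equation}\label{q}
\frac{dq}{d\pi}(x)=\prod_{k=1}^N\frac{q_k^+(x_k)}{q_k^-(x_k)}.
\end{equation}
\end{enumerate}
\end{algor}

\begin{remark}
The cost is $O(N(n^3+n^2m^2+nm^3))$. Model (B) also needs one projection onto $\cD_k$ per step, which is explicit when $m=1$ and $\cD_k$ is defined by bounds on $V_k$. Block diagonal covariances can be processed one block at a time by inserting steps with $G_k=I$ and $Q_k=0$.
\end{remark}

An exact Bayes update raises the log-density at the true state, in expectation, by exactly the prediction error in~\eqref{bayes}. Our updates nearly retain this property while staying Gaussian. Dropping the time index, define the \emph{gain} at $x$ by
\[
\Gamma(x):=\E_{z\sim p(x)}\log\frac{q^+(x)}{q^-(x)}.
\]

\begin{lemma}[Gain inequality]\label{lem:gain}
For every nondegenerate Gaussian $q^-$ and every $x\in\cD$,
\[
\Gamma(x)\ \ge\ \psi_C\big(\KL(p(x)\,\|\,p(\hat x))\big).
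\]
In model (A), $C$ is an absolute constant. In model (B), $C\le(2\kappa m)^{c}$ for an absolute constant $c$.
\end{lemma}

\begin{theorem}[Comparison with the Bayes filter]\label{thm:main}
Let $C$ be as in Lemma~\ref{lem:gain}. For every admissible law $\pi^*$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\sum_{k=1}^N\E\,\psi_C(r_k)\;+\;\E\,\KL\big(\pi^*(\cdot\,|\,z)\,\|\,q\big)\ \le\ I(x;z)+\KL(\pi^*\|\pi).
\end{equation}
\end{theorem}

The first term on the left is the error of the forward pass. The second is the divergence between the exact posterior of the trajectory and the output of the smoother.

\begin{remark}
The factor one on the right of~\eqref{main} cannot be lowered, and $\psi_C(r)$ cannot be replaced by $r$. Take a constant state $x\sim\cN(0,\tau^2)$ and $z_k\sim\cN(x,1)$, so that $\cI=\half\log(1+N\tau^2)$. The posterior mean minimizes $\E\psi_C(r_k)$, and the minimum is $(1+o(1))/(2k)$. Hence every sequence of estimates has loss at least $(1-o(1))\cI$ as $N\to\infty$. On the other hand, $\E r_1\ge\tau^2/2$, which exceeds any fixed multiple of $\cI$ as $\tau\to\infty$.
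\end{remark}

In model (A) there is also a bound for each fixed trajectory. Let $\bar x$ and $\Sigma$ be the mean and covariance of $\pi$, and put $\|v\|_{\Sigma^{-1}}=\inf\{|\omega|:\Sigma^{1/2}\omega=v\}$.

\begin{corollary}\label{cor:fixed}
In model (A), every admissible trajectory $x$ satisfies
\[
\sum_{k=1}^N\E\,\psi_C(r_k)\ \le\ \|x-\bar x\|_{\Sigma^{-1}}^2+\log\det\big(I+6\,\Sigma F(x)\big),\qquad F(x):=\mathrm{diag}(\{F_k(x_k)\}).
\]
\end{corollary}

The right side involves the covariances only along the true trajectory, although the algorithm does not know them.

\section{Constructing the Measurement Update}
\label{sec:update}

Write the prior for one step as $\cN(\hat x,LL^T)$ and use the coordinates $x=\hat x+Le$. To \emph{tilt} by a quadratic $\Phi(e)=g^Te-\half e^T\Omega e$, with $I+\Omega\succ0$, means to multiply the density by $\exp\Phi$ and renormalize. The result has mean $\hat x+L(I+\Omega)^{-1}g$ and covariance $L(I+\Omega)^{-1}L^T$. The logarithm of the ratio of the new density to the old one is
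\begin{equation}\label{tilt}
\Phi(e)-\half g^T(I+\Omega)^{-1}g+\half\log\det(I+\Omega).
\end{equation}

\subsection{Affine covariance}

Let $\hat x$ be the mean of $q^-$ and put $\hat R=R(\hat x)$, which need not be positive definite. Form $W$ from $\hat R$ by replacing its eigenvalues by their absolute values, and set
\[
A_0=W^{-1/2}HL,\qquad \cB_0e=W^{-1/2}\big(R(\hat x+Le)-\hat R\big)W^{-1/2}.
\]
If $\hat R$ is singular, replace its zero eigenvalues by a positive number so small that $\half\|\cB_0\|_F^2\ge1$. This is possible because $v^TR(\cdot)v$ is not constant for a null vector $v$, since $\cD\neq\emptyset$.

Let $\Lambda\ge8$ be a large absolute constant, and let $\theta\in(0,1]$ be the unique root of
\begin{equation}\label{theta}
(1-\theta)^2=\Lambda^2\big(\theta\|A_0\|_F^2+\half\theta^2\|\cB_0\|_F^2\big).
\end{equation}
We standardize by the inflated covariance $W/\theta$:
\[
A=\sqrt\theta A_0,\quad \cB=\theta\cB_0,\quad \hat S=\theta W^{-1/2}\hat RW^{-1/2},\quad u=\sqrt\theta\,W^{-1/2}(z-H\hat x).
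\]
The corresponding score and information matrix are
\begin{equation}\label{score}
g=A^Tu+\half\cB^*(uu^T-\hat S),\qquad J=A^TA+\half\cB^*\cB.
\end{equation}
The update has two branches.
\begin{enumerate}
\item (Accept) If $|g|^2\le1/32$, tilt by $g^Te-\half e^TJe$.
\item (Reject) Otherwise, tilt by $7\,e^TJe$.
\end{enumerate}
The first branch is a Fisher scoring step. The second keeps the mean and enlarges the covariance in the measured directions. It is well defined because $\tr J\le\Lambda^{-2}$.

\subsection{Affine inverse Cholesky factor}

First project the mean of $q^-$ onto $\cD$ in the norm $|L^{-1}\cdot|$, call the result $\hat x$, and recenter $q^-$ there. This does not decrease the density at any point of $\cD$. Put $\hat V=V(\hat x)$ and
\[
u=\hat V(z-H\hat x),\qquad t=Ae:=\hat VHLe,\qquad M=\cB e:=V(\hat x+Le)\hat V^{-1}-I.
\]
The score in the direction $e$ and the Fisher quadratic form are
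\[
Z=t^Tu+\langle I-uu^T,M\rangle,\qquad e^TJe=|t|^2+\half\|M+M^T\|_F^2.
\]
Here plain scoring can have negative gain far from $\hat x$. We correct it by a quadratic form in $e$ whose coefficients have mean zero when $u$ is standard normal. With $m$ now denoting the dimension of $z$ and $\chi=|u|^2-m$, let
\begin{equation}\label{Psi}
\Psi=\|M\|_F^2(\chi^2-4\chi-2m)+4\kappa^2\big(|t|^2\chi+2(\tr M)\,t^Tu\big),\qquad \Phi_0=Z-\half e^TJe+a\Psi.
\end{equation}
When the prior is wide we use two cruder tilts,
\[
\Phi_1=\frac{t^Tu-\half|t|^2}{2\kappa^2},\qquad
\Phi_2=\eta\Big(\langle\phi,M\rangle-\frac{\|M\|_F^2}{4\kappa^2}\Big),\qquad \phi=(I-uu^T)\,1_{\{|u|\le\varrho\}}.
\]
Set $\ell_A=\|A\|_F^2$, $\ell_B=\|\cB\|_F^2$, $\ell=\ell_A+\ell_B$, $\varrho'=\sqrt m+\varrho^2$ and $\eta=1/(8\kappa^2\varrho'^2(1+\ell_B))$. The positive constants $a,\ell_0,\varrho,w$ depend only on $(\kappa,m)$ and are fixed in the proof.
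\begin{enumerate}
\item If $\ell\le\ell_0$ and $\ell(1+|u|)^8\le1$, tilt by $(1-\sqrt\ell)\Phi_0$ (accept).
\item If $\ell\le\ell_0$ and $\ell(1+|u|)^8>1$, tilt by $\half|t|^2$ (reject).
\item If $\ell>\ell_0$ and $\ell_A\ge\ell_0/2$, tilt by $\Phi_1$.
\item If $\ell>\ell_0$ and $\ell_A<\ell_0/2$, tilt by $(1-w)\Phi_1+w\Phi_2$.
\end{enumerate}
The last rule is a covariance intersection~\cite{JU} of two updates.

\section{State-Dependent Process Covariance}
\label{sec:process}

Theorem~\ref{thm:main} applies to any process model. However, if the process covariance depends on the state, then $\KL(\pi^*\|\pi)$ can be of order $N$. For densely sampled diffusions this term can be replaced by a much smaller one. Let
\[
dX_s=(BX_s+b)\,ds+\sigma(X_s)\,d\mathsf W_s,\qquad x_k=X_{(k-1)\Delta},\qquad \Delta=1/N,
\]
where $\mathsf W$ is a Brownian motion and $\sigma$ is smooth and bounded, with bounded derivatives. The measurements follow a time-invariant model of type (A), with law $p$ and Fisher information $F$. We assume the following.
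\begin{enumerate}
\item[(i)] The paths lie in a set $\cD'\subset\cD$, and $\sup_{s\le1}\E\tr F(X_s)<\infty$.
\item[(ii)] The law of $X_0$ has finite divergence from $q_1^-$.
\item[(iii)] $\|\sigma(x)-\sigma(x')\|_F^2\le L_\sigma\min\{1,\KL(p(x)\|p(x'))\}$ for all $x\in\cD'$ and $x'\in\RR^n$, where the divergence is $\infty$ if $x'\notin\cD$.
\end{enumerate}
Condition (iii) says that the process noise depends only on features of the state that the sensor responds to. It holds if $\sigma$ is a Lipschitz function of $(Hx,R(x))$ and $R$ is bounded on $\cD'$.

We make two changes to the forward pass. After each measurement update, all eigenvalues of the covariance below $\beta=N^{-3/4}$ are raised to $\beta$. The time update then uses the exact conditional mean of the diffusion, with $G=e^{B\Delta}$, and the process covariance $\Delta\,G\sigma(\hat x_k)\sigma(\hat x_k)^TG^T$.

\begin{theorem}\label{thm:process}
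There are an absolute constant $C$ and a constant $c$, depending on the system but not on $N$, such that for all large $N$,
\[
\sum_{k=1}^N\E\,\psi_C(r_k)\ \le\ (1+cN^{-1/4})\,I(x;z)+cN^{1/4}.
\]
\end{theorem}

The right side is $(1+o(1))I(x;z)$ whenever $I(x;z)/N^{1/4}\to\infty$. For comparison, $I(x;z)$ has order $N^{1/2}$ for a Brownian motion observed in noise of constant variance.

\section{Computational Limits of the Inverse Cholesky Model}
\label{sec:hard}

With unlimited computation, the benchmark $\cI$ is attainable for every $\kappa$. We now show that efficient algorithms must pay for large $\kappa$.

In the noisy parity problem, one is given $N=\lceil\nu^{K/4}\rceil$ independent uniform $K$-subsets $S_k$ of $\{1,\dots,\nu\}$, with labels $y_k\in\{\pm1\}$. In the \emph{planted} case, $s\in\{\pm1\}^\nu$ is uniform and $y_k=\prod_{i\in S_k}s_i$, with each label flipped independently with probability $\epsilon$. In the \emph{null} case the labels are independent and uniform.

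\medskip\noindent\textbf{Assumption (SP).} For every sufficiently large fixed $K$ and every fixed rational $\epsilon\in(0,\half)$, no randomized polynomial-time algorithm distinguishes the two cases with advantage $\half$ for all large $\nu$.
\medskip

Assumptions of this kind go back to Feige~\cite{Feige} and Alekhnovich~\cite{Alekhnovich}. Known polynomial-time algorithms need about $\nu^{K/2}$ samples, and sum-of-squares lower bounds match this threshold~\cite{KMOW}. Below, algorithms read real data to polynomially many bits. They output a law on $\RR$ by providing a polynomial-time routine for its distribution function.

\begin{theorem}\label{thm:hard}
Assume (SP), and fix a sufficiently large $\kappa$. There is no randomized polynomial-time algorithm that, given any instance of model (B) with $m=1$ and all of its measurements, outputs laws $\hat p_1,\dots,\hat p_N$ such that for every admissible $\pi^*$,
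\[
\sum_{k=1}^N\E\min\big\{1,\KL(p_k(x_k)\,\|\,\hat p_k)\big\}\ \le\ \kappa^{1/2000}\,\cI(\pi^*).
\]
\end{theorem}

By~\eqref{trunc}, Theorems~\ref{thm:main} and~\ref{thm:hard} show that under (SP) the best constant $C$ attainable in polynomial time is $\kappa^{\Theta(1)}$ for scalar measurements in model (B). In model (A) it is absolute. The lower bound applies to every polynomial-time smoother, including those based on the MAP objective.

\section{Conclusions}

State-dependent covariances make the likelihood nonconvex, but a single Gaussian forward and backward pass can still match the risk of the exact Bayes filter in the sense of~\eqref{main}. Modeling the covariance directly gives a guarantee that is uniform over all systems. Modeling the inverse Cholesky factor gives convex subproblems, but under (SP) it admits no such uniform guarantee in polynomial time.

We have not optimized $\Lambda$ or $C$, and the values given by the proofs are too large to guide practical tuning. Nonlinear process and measurement means are not covered. Neither is process noise that depends on states to which the sensor does not respond.

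\section{Appendix}

Write $r=\KL(p(x)\|p(\hat x))$ and $\Gamma=\Gamma(x)$. To prove Lemma~\ref{lem:gain} it suffices to find $\varepsilon\in(0,1]$ such that, for every $q^-$ and every $x\in\cD$,
\begin{equation}\label{goal}
\Gamma\ge\varepsilon\qquad\text{or}\qquad\Gamma\ge\max\{\varepsilon r,\ r-r^{3/2}/\varepsilon\}.
\end{equation}
Indeed, take $C=2\varepsilon^{-3/2}$. Then $\psi_C\le\varepsilon^3/4$. This settles the first alternative, and also the second when $\sqrt r\ge\varepsilon/2$. If $y=\sqrt r/\varepsilon\le\half$, then $\psi_C(r)\le r/(1+y)^2\le r(1-y)$.

\subsection{Proof of Lemma~\ref{lem:gain} in model (A)}

In this proof, $c$ denotes absolute constants that do not depend on $\Lambda$. Put
\[
\gamma=1-\theta,\qquad\lambda=\tr J=\gamma^2/\Lambda^2,\qquad t=Ae,\qquad M=\cB e,\qquad D^2=e^TJe=|t|^2+\half\|M\|_F^2.
\]
Then $u\sim\cN(t,S)$ with $S=\hat S+M\succ0$. Since $\|\hat S\|\le\theta\le1$, the matrix $T=I+M$ satisfies $T\succeq S$ and $\|T\|\le1+\sqrt2D$.

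Let $Z=g^Te=t^Tu+\half\langle M,uu^T-\hat S\rangle$. From $\E uu^T=S+tt^T$ we obtain
\begin{equation}\label{mu}
\mu:=\E Z-\half D^2=\half t^TTt+\tfrac14\|M\|_F^2\ \ge\ \tfrac1{16}\min\{1,D^2\}.
\end{equation}
For the inequality, note that either $\|M\|_F>\half$ or $T\succeq\half I$. Moreover,
\[
\operatorname{Var}Z=t^TTSTt+\half\|S^{1/2}MS^{1/2}\|_F^2\le2\|T\|^2\mu.
\]
By~\eqref{tilt}, the log-ratio is at least $Z-\half D^2-\half|g|^2+\half\log(1+\lambda)$ on acceptance, and at least $7D^2-14\lambda$ on rejection. Let $\alpha$ be the rejection probability. Applying the Cauchy-Schwarz inequality to the covariance of $Z$ with the indicator of acceptance gives
\begin{equation}\label{master}
\Gamma\ge(1-\alpha)\big(\mu+\half\log(1+\lambda)\big)-\|T\|\sqrt{2\alpha(1-\alpha)\mu}-\half\E\big[|g|^2;\text{accept}\big]+\alpha(7D^2-14\lambda).
\end{equation}

\emph{The case $D>1$.} The square root term is at most $\half(1-\alpha)\mu+\alpha\|T\|^2$, and $\|T\|^2\le6D^2$. The gate bounds the term containing $g$ by $(1-\alpha)/64$. Since $\mu\ge1/16$,
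\begin{equation}\label{far}
\Gamma\ge(1-\alpha)\big(\half\mu-\tfrac1{64}\big)+\alpha(D^2-14\lambda)\ge\tfrac1{64}.
\end{equation}

\emph{The case $D\le1$.} Let $A_i$ and $B_i$ be the images of the $i$th basis vector under $A$ and $\cB$, so that $J_{ii}=|A_i|^2+\half\|B_i\|_F^2$. Then
\[
\E g_i=A_i^Tt+\half\langle B_i,M+tt^T\rangle,\qquad
\operatorname{Var}g_i=|S^{1/2}(A_i+B_it)|^2+\half\|S^{1/2}B_iS^{1/2}\|_F^2.
\]
Because $\|S\|\le\theta+\sqrt2D$, we get $\E g_i^2\le J_{ii}(\theta+cD)$, and so $\E|g|^2\le\lambda(\theta+cD)$. A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_4\le3\|f\|_2$~\cite[Ch.~5]{Janson}. Hence $\E|g|^4\le81(\E|g|^2)^2$, and Markov's inequality gives $\alpha\le c\lambda^2$. Since $\mu\le cD^2$, inequality~\eqref{master} becomes
\[
\Gamma\ge\mu+\half\gamma\lambda-c\lambda D-c\lambda^2.
\]
Now use $\lambda=\gamma^2/\Lambda^2$. For large $\Lambda$ we have $c\lambda^2\le\gamma\lambda/8$ and, by~\eqref{mu},
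\[
c\lambda D\le\gamma\lambda/8+2c^2\gamma D^2/\Lambda^2\le\gamma\lambda/8+\gamma\mu/2.
\]
Fix such a $\Lambda$. Then
\begin{equation}\label{near}
\Gamma\ge(1-\gamma/2)\mu+\gamma^3/(4\Lambda^2).
\end{equation}

\emph{Comparison with $r$.} By~\eqref{mu}, \eqref{far} and~\eqref{near}, the first alternative in~\eqref{goal} holds unless $\gamma<\half$ and $D<\frac18$. Assume these two bounds. If $\hat R$ were singular, \eqref{theta} would give $\gamma\ge\Lambda\theta$, which is false. If $\hat R$ had a negative eigenvalue, then $\hat S$ would have the eigenvalue $-\theta$, and $S\succ0$ would force $\|M\|>\half$, which is also false. So $W=\hat R\succ0$.

Let $t_0=A_0e$, $M_0=\cB_0e$ and $D_0^2=|t_0|^2+\half\|M_0\|_F^2$. Then $\theta D_0\le D\le D_0<\frac14$, and
\[
r=\half|t_0|^2+\half\big(\tr M_0-\log\det(I+M_0)\big).
\]
Thus $r=\half D_0^2+O(D_0^3)$, and $r/D_0^2$ lies between two positive absolute constants. Also $\mu=\half D^2+\half t^TMt\ge\half\theta^2D_0^2(1-\sqrt2D_0)$. Therefore~\eqref{near} gives both $\Gamma\ge r/c$ and
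\[
\Gamma\ge r-cr^{3/2}-c\gamma r+\gamma^3/(4\Lambda^2).
\]
By Young's inequality, the last expression is at least $r-c\Lambda r^{3/2}$. This is the second alternative in~\eqref{goal}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:gain} in model (B)}

In this proof, $c,c_1,c_2\ge1$ and the constants implied by $O(\cdot)$ are bounded by fixed powers of $2\kappa m$. The same will hold for $a$, $1/\ell_0$, $\varrho$ and $1/w$. The projection only adds to the gain, so we ignore it.

\emph{Preliminaries.} Let $U=(I+M)^{-1}$,  $S=UU^T$ and $d^2=|t|^2+\|M\|_F^2$. Then $\|U\|,\|U^{-1}\|\le\kappa$, and $u=t+U\xi$ with $\xi$ standard normal. We have $r=\half|t|^2+r_0$, where $2r_0=\tr S-m-\log\det S$. We claim that
\begin{gather}
\kappa^{-2}\|M\|_F^2\le2r_0\le\kappa^2\|S-I\|_F^2,\label{B1}\\
\tr(S-I)+2\tr M\ge2r_0,\qquad\langle I-S,M\rangle\ge r_0.\label{B2}
\end{gather}
Since $U$ is triangular and $y^2-1-2\log y\ge(y-1)^2$, we have $2r_0\ge\|U-I\|_F^2$. Together with $M=U^{-1}(I-U)$, this gives the left side of~\eqref{B1}. The right side follows from $y-1-\log y\le(y-1)^2/y$. The first inequality in~\eqref{B2} follows from $M_{ii}\ge\log(1+M_{ii})$. For the second, consider the function
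\[
M'\mapsto\half\tr\big[(I+M')S(I+M')^T\big]-\log\det(I+M').
\]
It is convex on the lower triangular matrices with $M'_{ii}>-1$; this is the convexity exploited in~\cite{AB}. Its derivative at $0$ is $\langle S-I,\cdot\rangle$, and its value at $0$ exceeds its value at $M$ by $r_0$. This proves the claim.

\emph{The corrected score.} A direct computation gives
\[
\E(\chi^2-4\chi-2m)=(\E\chi)^2+2\|S-I\|_F^2+4t^TSt-4|t|^2,
\]
and $\E\chi=\tr(S-I)+|t|^2$. By~\eqref{B1} and~\eqref{B2},
\[
\E\Psi\ge\|M\|_F^2\big(2\kappa^{-4}\|M\|_F^2-4|t|^2\big)+4\kappa^2|t|^2\big(|t|^2+\kappa^{-2}\|M\|_F^2\big)\ge\kappa^{-4}d^4.
\]
Next, $\E Z=|t|^2+\langle I-S,M\rangle-t^TMt$ and $I-S=M+M^T+O(\|M\|_F^2)$. Hence $\E Z=e^TJe+O(d^3)$ and $r=\half e^TJe+O(d^3)$ for all admissible states, so $\E Z-\half e^TJe\ge r-c_1d^3$.

Choose $a=c_1^2\kappa^6$. Since $c_1d^3\le d^2/(4\kappa^2)+c_1^2\kappa^2d^4$ and $r\ge d^2/(2\kappa^2)$, we obtain
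\begin{equation}\label{Phi0}
\E\Phi_0\ge\max\{r/2,\ r-cr^{3/2}\}.
\end{equation}

\emph{The case $\ell\le\ell_0$.} Write $(1-\sqrt\ell)\Phi_0=g^Te-\half e^T\Omega e$. With $\|\cdot\|_*$ the nuclear norm, \eqref{Psi} gives
\[
|g|^2+\|\Omega\|_*\le c\,\ell(1+|u|)^4.
\]
On acceptance the right side is at most $c\sqrt\ell$. Take $\ell_0\le\frac14$ so small that this is at most $\half$. The update is then well defined. By~\eqref{tilt}, the log-ratio is at least $(1-\sqrt\ell)\Phi_0-1$ on acceptance, and at least $\half|t|^2-1$ on rejection.

We first treat large $|t|$. Since $\|M\|_F\le c$ and $\chi^2-4\chi\ge-4$, we have pointwise
\[
\Phi_0\ge|t|^2|u|^2-c_2(1+|t|^2+|u|^2).
\]
If $|t|^2\ge2c_2$, this is at least $|t|^2(\half|u|^2-2c_2)$. The log-ratio is therefore at least $\half|t|^2-1$ when $|u|^2\ge4c_2+2$, and it is always at least $-2c_2|t|^2-1$. Since $\E|u-t|^2\le\kappa^2m$, Chebyshev's inequality provides $t_*\le c$, independent of $\ell_0$, such that $\Gamma\ge1$ whenever $|t|\ge t_*$.

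Now let $|t|\le t_*$, and put $\Xi=\half(\tr\Omega-|g|^2)$. The log-ratio equals
\[
(1-\sqrt\ell)\Phi_0+\Xi+O\big(\ell^2(1+|u|)^{20}\big).
\]
On acceptance, this follows by expanding~\eqref{tilt}. On rejection, all terms are $O((1+|u|)^4)$, and $\ell^2(1+|u|)^{16}>1$.

If $u$ were standard normal, $\Psi$ would have mean zero and $Z$ would have second moment $e^TJe$, for every $e$. The mean of $\Xi$ would then be $\half(1-\sqrt\ell)\sqrt\ell\tr J$. This is at least $\ell^{3/2}/4$, because $\half\|M+M^T\|_F^2\ge\|M\|_F^2$ for triangular $M$. Now $\Xi$ is a polynomial in $u$ with gradient $O(\ell(1+|u|)^3)$, and $u-\xi=t+(U-I)\xi$. So its actual mean is at least $\ell^{3/2}/4-c\ell d$.

We have $c\ell d\le\ell^{3/2}/16+O(\sqrt\ell\,r)$, and $c\ell^2\le\ell^{3/2}/16$ if $\ell_0$ is small. With~\eqref{Phi0}, this yields
\[
\Gamma\ge\max\{r/2,\ r-cr^{3/2}\}-c\sqrt\ell\,r+\ell^{3/2}/8.
\]
Fix $\ell_0$ so that also $c\sqrt{\ell_0}\le\frac14$. Then $\Gamma\ge r/4$, and Young's inequality gives $\Gamma\ge r-cr^{3/2}$. Thus~\eqref{goal} holds.

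\emph{The case $\ell>\ell_0$.} Let $\Gamma_1$ and $\Gamma_2$ be the gains of the tilts $\Phi_1$ and $\Phi_2$. With $\Omega=A^TA/(2\kappa^2)$, formula~\eqref{tilt} and $S\preceq\kappa^2I$ give
\begin{align*}
\Gamma_1&\ge\half e^T\Omega(I+\Omega)^{-1}e+\half\log\det(I+\Omega)-\tfrac14\tr\big[\Omega(I+\Omega)^{-1}\big]\\
&\ge\frac{|t|^2+\ell_A}{4(2\kappa^2+\ell_A)}\ \ge\ \frac{\min\{1,|t|^2+\ell_A\}}{12\kappa^2}.
\end{align*}
This proves~\eqref{goal} if $\ell_A\ge\ell_0/2$.

Otherwise $\ell_B\ge\ell_0/2$. Let $\delta=\|\E\phi-(I-S)\|_F$. For $t=0$, Markov's inequality gives $\delta\le c/\varrho$. A shift by $t$ changes the law of $u$ by at most $\kappa|t|$ in total variation, and $\|\phi\|_F\le\varrho'$. Hence in general
\[
\delta\le c/\varrho+2\varrho'\min\{1,\kappa|t|\}.
\]
By~\eqref{tilt}, \eqref{B1}, \eqref{B2} and the choice of $\eta$,
\begin{align*}
\Gamma_2&\ge\eta\Big(\frac{\|M\|_F^2}{4\kappa^2}-\delta\|M\|_F\Big)-\half\eta^2\varrho'^2\ell_B+\half\log\Big(1+\frac{\eta\ell_B}{2\kappa^2}\Big)\\
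&\ge\eta\Big(\frac{\ell_B}{16\kappa^2}-\kappa^2\delta^2\Big).
\end{align*}
Choose $\varrho$ so that $2\kappa^2(c/\varrho)^2\le\ell_0/(64\kappa^2)$. Then $\Gamma_2\ge1/c-c\min\{1,|t|^2\}$, with a larger $c$.

By H\"older's inequality, \eqref{tilt} is concave in $\Phi$. So $\Gamma\ge(1-w)\Gamma_1+w\Gamma_2$, and this is at least $w/c$ for $w=1/(24\kappa^2c)$. This proves~\eqref{goal} in the last case. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $\cI(\pi^*)<\infty$. Let
\[
Y_k(x)=\sum_{j\le k}\log\frac{q_j^+(x_j)}{q_j^-(x_j)}.
\]
For fixed $z$, induction on $k$ shows that $e^{Y_k}\,d\pi$ is a Gaussian probability law under which $x_k\sim q_k^+$ and $x_{k+1}\sim q_{k+1}^-$. Later factors do not change the conditional law of $x_k$ given $x_{k+1}$. So for $k=N$ this is the law $q$ computed by the backward pass.

The variational inequality for relative entropy, applied conditionally on $z$, gives $\E\log(1+e^{Y_k})\le\cI(\pi^*)+\log2$. Thus each $Y_k$ has an integrable positive part. Given $x$ and $z_1,\dots,z_{k-1}$, the law $q_k^-$ is fixed and $z_k\sim p_k(x_k)$. Lemma~\ref{lem:gain} therefore yields
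\[
\E Y_k\ge\E Y_{k-1}+\E\psi_C(r_k).
\]
Sum over $k$, and use the identity $\E Y_N=\cI(\pi^*)-\E\,\KL(\pi^*(\cdot|z)\|q)$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:fixed}}

Let $P_k=LL^T$ be the covariance of $q_k^-$, and let $\tilde J_k=L^{-T}JL^{-1}$ be the matrix~\eqref{score} in the original coordinates. Call step $k$ \emph{far} if $D>1$. On all other steps $\|S\|\le1+\sqrt2$, that is, $\theta W^{-1}\preceq(1+\sqrt2)R_k(x_k)^{-1}$. Consequently,
\begin{equation}\label{JF}
\tilde J_k\preceq6F_k(x_k)\qquad\text{unless step $k$ is far.}
\end{equation}
The matrix that step $k$ adds to the precision is thus at most $\Omega_k':=6F_k(x_k)+1_{\text{far}}\tilde J_k$.

Write $x=\bar x+\Sigma^{1/2}\omega$, and bound the Gaussian density of $\omega$ under $q$ by its maximum. This gives
\[
Y_N(x)\le\half\|x-\bar x\|_{\Sigma^{-1}}^2+\half\log\det\big(I+\Sigma\,\mathrm{diag}(\{\Omega_k'\})\big).
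\]
The log-determinant equals $\sum_k\log\det(I+P_k'\Omega_k')$, where $P_k'$ are the predicted covariances of the Riccati recursion with information matrices $\Omega_k'$. That recursion is monotone. Hence $P_k'\preceq P_k$, and $P_k'\preceq P_k''$, where $P_k''$ corresponds to the information matrices $6F_k(x_k)$. The $k$th term of the sum is therefore at most
\[
\log\det\big(I+6P_k''F_k(x_k)\big)+1_{\text{far}}\tr(P_k\tilde J_k).
\]
Since $\tr(P_k\tilde J_k)\le\Lambda^{-2}$, we find $2Y_N\le\mathsf B+N_{\text{far}}/\Lambda^2$, where $\mathsf B$ is the claimed bound and $N_{\text{far}}$ counts the far steps.

All gains are nonnegative, so~\eqref{far} gives $\E N_{\text{far}}\le64\,\E Y_N$. As $\Lambda\ge8$, we conclude that $\sum_k\E\psi_C(r_k)\le\E Y_N\le\mathsf B$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:process}}

Here $c$ denotes constants that depend on the system. Let $\pi_k^-$ and $\pi_k^+$ be the exact conditional laws of $x_k$ before and after $z_k$ is observed. Let $q_k^+$ now denote the update after its eigenvalues have been raised, and put $\mathcal E_k^\pm=\E\,\KL(\pi_k^\pm\|q_k^\pm)$. We may assume that $I(x;z)<\infty$.

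\emph{Measurement update.} Raising the eigenvalues lowers the log-density at any point by at most $\half\sum_i\log_+(\beta\omega_i)$, where the $\omega_i$ are the eigenvalues of $P_k^{-1}+\tilde J_k$. For large $N$ we have $\beta P_k^{-1}\preceq(1+c\Delta)I$. Comparing the ordered eigenvalues of $P_k^{-1}+\tilde J_k$ and $P_k^{-1}$ bounds this loss by
\[
c\Delta+\half\min\big\{\beta\tr\tilde J_k,\ \tr(P_k\tilde J_k)\big\}.
\]
On a far step, the second term is at most $1/128$ and the gain is at least $1/64$. Take $C$ so large that $\psi_C\le1/128$. On the other steps, use~\eqref{JF}. In both cases, the net gain is at least $\psi_C(r_k)-c\Delta-3\beta\tr F(x_k)$.

Now take expectations in the identity
\[
\log\frac{\pi_k^+}{q_k^+}=\log\frac{\pi_k^-}{q_k^-}+\log\frac{\pi_k^+}{\pi_k^-}-\log\frac{q_k^+}{q_k^-},
\]
evaluated at $x_k$. The last term is $O(1+|e|^2)$, so it is integrable when $\mathcal E_k^-<\infty$. By (i),
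\begin{equation}\label{Em}
\mathcal E_k^+\le\mathcal E_k^-+I(x_k;z_k\,|\,z_1,\dots,z_{k-1})-\E\psi_C(r_k)+c\beta.
\end{equation}

\emph{Time update.} Condition on $z_1,\dots,z_k$, and shift time so that $x_k=X_0$. Put $\hat\sigma=\sigma(\hat x_k)$ and $b_\Delta=\int_0^\Delta e^{Bs}b\,ds$. By variation of constants,
\[
x_{k+1}=G(\tilde x+\hat\sigma\mathsf W_\Delta)+b_\Delta,\qquad
\tilde x:=x_k+\int_0^\Delta\big(e^{-Bs}\sigma(X_s)-\hat\sigma\big)\,d\mathsf W_s.
\]
The map $(\tilde x,\mathsf W)\mapsto x_{k+1}$ sends the product of $q_k^+$ and Wiener measure to $q_{k+1}^-$. By data processing, $\KL(\pi_{k+1}^-\|q_{k+1}^-)$ is at most the average over $\mathsf W$ of $\KL(\mathrm{Law}(\tilde x\,|\,\mathsf W)\,\|\,q_k^+)$.

An SDE whose coefficients are smooth with bounded derivatives generates a flow of diffeomorphisms~\cite{Kunita}. So for almost every $\mathsf W$, the map $x_k\mapsto\tilde x$ is a diffeomorphism. By It\^o's formula its log-Jacobian is
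\[
\sum_j\int_0^\Delta\tr D\sigma_j(X_s)\,d\mathsf W^j_s-\half\sum_j\int_0^\Delta\tr\big[D\sigma_j(X_s)^2\big]\,ds,
\]
where the $\sigma_j$ are the columns of $\sigma$. The mean of this expression is $O(\Delta)$.

The increment $\tilde x-x_k$ has conditional mean zero given $x_k$, and the covariance of $q_k^+$ is at least $\beta I$. A change of variables now gives
\[
\mathcal E_{k+1}^-\le\mathcal E_k^++\frac{\E|\tilde x-x_k|^2}{2\beta}+c\Delta.
\]
By (ii), the process has bounded second moments. The It\^o isometry, (iii) and~\eqref{trunc} then give $\E|\tilde x-x_k|^2\le c\Delta\,\E\psi_C(r_k)+c\Delta^2$.

Add these inequalities and~\eqref{Em} over $k$. The conditional informations sum to $I(x;z)$, so
\[
(1-c\Delta/\beta)\sum_k\E\psi_C(r_k)\le I(x;z)+\mathcal E_1^-+cN(\beta+\Delta^2/\beta).
\]
With $\beta=N^{-3/4}$, this is the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:hard}}

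Let $K$ be the largest multiple of $400$ with $2^{4K+2}\le\kappa$, and put $\epsilon=2^{-K/200}$. Then $\kappa^{1/2000}\sqrt\epsilon\to0$ as $\kappa\to\infty$. We turn an algorithm with the stated property into a distinguisher for noisy parity. Constants implied by $O(\cdot)$ are absolute, and $c_K$ denotes constants that depend only on $K$.

\emph{A polynomial for parity.} Put $j_0=9K/20$ and $d=K/10$. For $0\le j\le K$, define
\[
f(j)=\sum_{i=0}^d(-2)^i\binom{j-j_0}{i},\qquad v(j)=1+\tfrac14\big(1+f(j)\big)^2+\binom{j-j_0}{d+1}^2.
\]
On the window $j_0\le j\le j_0+d$, the binomial theorem gives $f(j)=(-1)^j$. There $v(j)=2$ for even $j$ and $v(j)=1$ for odd $j$. Outside the window, the last binomial coefficient is a nonzero integer, so $v(j)\ge2$. Since $|\binom{j-j_0}{i}|\le2^{K+i}$, we have $v\le2^{4K}$.

Let $j_k$ be the number of $i\in S_k$ with $s_i=-1$, so that the noiseless label is $y_k^\circ=(-1)^{j_k}$. By Hoeffding's inequality, $j_k$ falls outside the window with probability at most $2e^{-K/200}\le2\epsilon$.

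Let $\vartheta(s)\in\{\pm1\}^{n_0}$ list the multilinear monomials in $s$ of degree at most $2d+2$. Then $v(j_k)=a_k^T\vartheta(s)$, where $a_k$ is computable from $S_k$ and $\|a_k\|_1\le c_K$. Also, $n_0\le(\nu+1)^{K/5+2}=o(N)$.

\emph{The instance.} The state is $x_k=(\vartheta,\zeta_k)$. Under $\pi$, the vector $\vartheta\sim\cN(0,I)$ is constant in time, and the scalars $\zeta_k$ are independent $\cN(0,\sqrt\epsilon)$ variables. Set
\[
H_kx_k=\zeta_k,\qquad V_k(x_k)=a_k^T\vartheta,\qquad\cD_k=\{\half\le V_k\le\kappa/2\}.
\]
This is an instance of model (B), and it depends only on the sets $S_k$.

To produce measurements, let $\cN_+=\cN(0,\frac14+\sqrt\epsilon)$ and $\cN_-=\cN(0,1+\sqrt\epsilon)$. The density of $\cN_+$ is at most twice that of $\cN_-$, so
\[
\rho_+=\cN_+,\qquad\rho_-=(\cN_--\epsilon\,\cN_+)/(1-\epsilon)
\]
are probability laws. The distinguisher draws $z_k\sim\rho_{y_k}$ independently. Rejection sampling does this to the required precision with negligible error.

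In the planted case, the law of $z_k$ given $s$ and the sets is $\cN_-$ if $y_k^\circ=-1$. If $y_k^\circ=+1$, it is $(1-\epsilon')\cN_++\epsilon'\cN_-$, where $\epsilon'=\epsilon/(1-\epsilon)$. Equivalently, $z_k\sim\cN_{y_k'}$, where $y_k'$ is obtained from $y_k^\circ$ by changing $+1$ to $-1$ with probability $\epsilon'$.

\emph{An admissible law that generates the planted data.} Fix the sets $S_k$, and draw $s$ and $y'$ as above. Draw $\vartheta$ uniformly from a cube centered at $\vartheta(s)$. Its side depends only on $K$ and is so small that $|V_k-v(j_k)|\le\epsilon$ for all $k$. Then draw independently
\[
\zeta_k\sim\cN(0,\omega_k),\qquad\omega_k=\operatorname{Var}(\cN_{y_k'})-V_k^{-2}.
\]
The properties of $v$ give $\sqrt\epsilon-3\epsilon\le\omega_k\le2$. This defines an admissible law $\pi^*$. Under it, the measurement model yields $z_k\sim\cN_{y_k'}$, so $(s,z)$ has exactly its planted law.

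Call $k$ \emph{regular} if $j_k$ is in the window and $y_k'=y_k^\circ$. An index is irregular with probability $O(\epsilon)$. For regular $k$ we have $\omega_k=\sqrt\epsilon+O(\epsilon)$.

The divergence $\KL(\cN(0,\omega_k)\|\cN(0,\sqrt\epsilon))$ is $O(\epsilon)$ for regular $k$ and $O(\epsilon^{-1/2})$ otherwise. By convexity and the chain rule,
\[
\KL(\pi^*\|\pi)\le c_Kn_0+O(N\sqrt\epsilon).
\]
Similarly,
\[
I(x;z)\le I(s;z)+I(x;z\,|\,s)\le\nu\log2+\sum_k\E\,\KL\big(\cN(\zeta_k,V_k^{-2})\,\|\,\cN_{y_k^\circ}\big).
\]
After averaging over $\zeta_k$, a regular index contributes $O(\sqrt\epsilon)$ to this sum, and an irregular one contributes $O(K)$. Since $K\epsilon=O(\sqrt\epsilon)$, we conclude that $\cI(\pi^*)=O(N\sqrt\epsilon)$ for large $\nu$.

\emph{The distinguisher.} Run the algorithm and evaluate $\hat p_k((-1,1])$ to within $0.01$. Set $\hat y_k=+1$ if the value exceeds $0.82$, and $\hat y_k=-1$ otherwise. Report ``planted'' if $\hat y_k\ne y_k$ for fewer than $N/4$ indices.

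Consider the planted case, with $\kappa$ large. Suppose that $k$ is regular and $|\zeta_k|\le0.01$; this fails with probability $O(\sqrt\epsilon)$. Then $p_k(x_k)$ gives $(-1,1]$ a mass above $0.94$ if $y_k^\circ=+1$, and below $0.70$ if $y_k^\circ=-1$. So $\hat y_k\ne y_k^\circ$ forces a total variation distance of at least $0.1$ between $p_k(x_k)$ and $\hat p_k$. By Pinsker's inequality, their divergence is then at least $0.02$. The assumed guarantee therefore bounds the expected fraction of indices with $\hat y_k\ne y_k$ by $O(\kappa^{1/2000}\sqrt\epsilon)$. For large $\kappa$, the distinguisher reports ``planted'' with probability at least $0.9$.

Consider the null case. Given the sets, the measurements and the coins of the algorithm, the labels are independent. The conditional probability that $\hat y_k\ne y_k$ is at least the Bayes error for guessing $y_k$ from $z_k$. These Bayes errors are independent and identically distributed, with mean $\half(1-\mathrm{TV}(\rho_+,\rho_-))$. Since $\mathrm{TV}(\cN(0,\frac14),\cN(0,1))<\frac13$, this mean exceeds $0.3$ for large $\kappa$. By the law of large numbers, the distinguisher reports ``planted'' with probability tending to zero. This contradicts (SP). \hfill$\blacksquare$

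\end{document}
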